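# Tight Bounds for Stochastic First-Order Algorithms with Low-Rank Dual Curvature in Nonconvex–Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Xu recently proved that zero-respecting algorithms need $\Omega(\varepsilon^{-6})$ stochastic queries in nonconvex–concave minimax optimization, even under mean-square smoothness. Their hard instance is quadratic in the dual variable, and all of its noise lies in a full-rank curvature matrix. We determine, up to logarithmic factors, how the complexity of dual-quadratic problems depends on the spectrum of the sampled curvature. If every sample has rank at most $r\ge2$, the optimal number of gradient evaluations is $\widetilde\Theta(\min\{r\varepsilon^{-5},\varepsilon^{-6}\})$. If the samples have bounded Schatten $s$-norm in mean square, $1\le s\le\infty$, it is $\widetilde\Theta(\varepsilon^{-6+2/(s+1)})$. Both lower bounds hold for arbitrary randomized algorithms. Zero-respecting algorithms have different optimal rates: $\Theta(\varepsilon^{-6})$ already at rank two, and $\widetilde\Theta(\varepsilon^{-16/3})$ for every $s\le2$. Hence a tight zero-respecting lower bound for a smooth, rotation-invariant class can fail by a polynomial factor once the algorithm may query random directions.

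**Keywords:** nonconvex–concave minimax optimization, variance reduction, zero-respecting algorithms, Schatten norms, randomized sketching

## 1 Introduction

Many learning problems fit a model against a least-squares critic. They take the form
$$\min_{x\in X}\Phi(x),\qquad \Phi(x):=\max_{\|y\|\le D}F(x,y),$$
where $F$ is smooth, nonconvex in $x$, concave in $y$, and the expectation of samples
$$f(x,y;\xi)=a(x;\xi)+\langle b(x;\xi),y\rangle-\tfrac12\,y^\top\big(H(x;\xi)+\nu I\big)y .$$
We call these nonconvex–concave (NC–C) problems *dual-quadratic*, and we call $H(x;\xi)$ the *sampled curvature*. It often has low rank. In policy evaluation with nonlinear function approximation, for example, it has rank one [21].

Song and Xu [18] showed that variance reduction does not improve the $\varepsilon^{-6}$ complexity of stochastic NC–C optimization for zero-respecting algorithms. Their instance is dual-quadratic. Its only random ingredient is the sampled curvature, whose rank is of order $\varepsilon^{-2}$. Mean-square smoothness limits how strongly this matrix acts on each direction, but it does not limit the number of such directions.

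We ask how much rank the barrier needs. The answer depends on the algorithm class. Against zero-respecting algorithms, rank two is enough. Against all algorithms, the barrier needs rank of order $1/\varepsilon$, up to logarithms, and this rank suffices. For dual-quadratic problems, this also answers the closing question of [18], namely whether the barrier extends beyond zero-respecting algorithms.

### 1.1 Related work

**Nonconvex optimization.** Carmon et al. [2] and Arjevani et al. [1] proved lower bounds for zero-respecting algorithms and transferred them to randomized algorithms by random rotations, following Woodworth and Srebro [22]. Our Lemma 4.1 is a version of that argument. Hannah et al. [8] showed that leaving the linear-span model can save a logarithmic factor for convex finite sums. The gaps found here are polynomial.

**Nonconvex–concave minimax optimization.** SAPD+ [26] and VR-SPDE [27] need $O(\varepsilon^{-6})$ stochastic gradients. Matching zero-respecting lower bounds are due to Wu, Gu and Yang [23] under bounded variance, and to Song and Xu [18] under mean-square smoothness. Wu et al. [24] give randomized bounds for finite sums. For convex-composite problems, which correspond to $H=0$, Zhang and Xiao [25] obtain $O(\varepsilon^{-5})$ samples under their composite oracle. We know of no published bound below $\varepsilon^{-6}$ that allows unknown random dual curvature without strong concavity or a dual error bound. Our hard instance takes from [18] the activation function and the idea of placing the noise on an off-diagonal dual coupling.

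**Matrix estimation and variance reduction.** Our algorithms use stochastic extragradient [9], recursive and nested gradient differences [4, 28], and multilevel Monte Carlo [5]. They also use one-pass low-rank sketches [3, 7, 20] and spectral truncation of heavy-tailed matrices [11]. The method of Section 5.3 is related to deflation in trace estimation [10] and to Jacobian sketching [6].

### 1.2 Main results and contributions

Let $L$ be the smoothness constant and let $\Delta$ bound the initial gap. Put
$$T:=L\Delta/\varepsilon^2,\qquad R:=LD/\varepsilon .$$
At the noise level fixed in Section 2, the bound of [18] reads $\Omega(TR^4)$.

(i) **The dependence on rank.** For sampled curvature of rank at most $r\ge2$, the optimal number of evaluations is $\widetilde\Theta(TR^3\min\{r,R\})$; see Theorems 4.4 and 5.4.

(ii) **The dependence on the Schatten index.** Under a mean-square Schatten $s$-norm bound, it is $\widetilde\Theta(TR^{4-2/(s+1)})$ for every $s\in[1,\infty]$; see Theorems 4.4, 5.4 and 5.6. The upper bounds are dimension-free.

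(iii) **A polynomial separation between algorithm classes.** The zero-respecting complexity is $\Theta(TR^4)$ for every $r\ge2$. On the Schatten scale it is $\widetilde\Theta(TR^{4-2/(\max\{s,2\}+1)})$. Thus the two classes have different exponents on this scale exactly when $s<2$.

**Table 1.** Dependence on $\varepsilon$ under mean-square smoothness. ZR means zero-respecting.

| Sampled curvature | Algorithms | Reference | Complexity |
|---|---|---|---|
| Unrestricted | All | [26, 27] | $O(\varepsilon^{-6})$ |
| Unrestricted | ZR | [18] | $\Omega(\varepsilon^{-6})$ |
| Rank $r\ge2$ | All | **This paper** | $\widetilde\Theta(\min\{r\varepsilon^{-5},\varepsilon^{-6}\})$ |
| Rank $r\ge2$ | ZR | **This paper** | $\Theta(\varepsilon^{-6})$ |
| Schatten, $1\le s\le\infty$ | All | **This paper** | $\widetilde\Theta(\varepsilon^{-6+2/(s+1)})$ |
| Schatten, $2\le s\le\infty$ | ZR | **This paper** | $\widetilde\Theta(\varepsilon^{-6+2/(s+1)})$ |
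| Schatten, $1\le s\le2$ | ZR | **This paper** | $\widetilde\Theta(\varepsilon^{-16/3})$ |

**Notation.** For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_s$ is the $\ell_s$-norm of the singular values. The letters $c,C$ denote positive universal constants that may change from line to line. Tildes hide powers of $\log R$. For the rank classes only, they also hide powers of $\log(2+d)$, where $d$ is the dual dimension.

**Organization.** Section 2 fixes the model. Section 3 builds a family of hard instances, and Section 4 derives the lower bounds from it. Section 5 gives the algorithms, and Section 6 concludes. Technical proofs are in the appendices.

## 2 Problem setup and oracle complexity

### 2.1 Problem classes and stationarity

Let $X$ be closed and convex with $0\in X$, and let $Y=\{y\in\mathbb R^d:\|y\|\le D\}$. We assume that $F$ has an $L$-Lipschitz gradient on $X\times Y$, that it is concave in $y$, and that $\Phi(0)-\inf_X\Phi\le\Delta$.

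**Definition 2.1 (Optimization stationarity).** Let $x^+$ minimize the $L$-strongly convex function $\Phi+L\|\cdot-x\|^2$ over $X$. The norm of the Moreau-envelope gradient is $S_{\rm OS}(x):=2L\|x-x^+\|$. A random output $\widehat x\in X$ is *$\varepsilon$-stationary* if $\mathbb E S_{\rm OS}(\widehat x)\le\varepsilon$.

### 2.2 Stochastic oracle models

**Definition 2.2 (Dual-quadratic oracle).** At $z=(x,y)$ the oracle returns the exact value $F(z)$ and a vector $G(z;\xi)=(G_x,G_y)$ with mean $\nabla F(z)$. It satisfies
$$\mathbb E\|G(z;\xi)-\nabla F(z)\|^2\le L^2D^2,\qquad \mathbb E\|G(z;\xi)-G(z';\xi)\|^2\le L^2\|z-z'\|^2, \tag{2.1}$$
and its dual part has the form
$$G_y(x,y;\xi)=b(x;\xi)-\big(H(x;\xi)+\nu I\big)y .$$
Here $H(x;\xi)$ is symmetric and $\nu\in[0,L]$ is known. We consider two classes.

- $\mathcal R_r$ consists of the instances with $\operatorname{rank}H(x;\xi)\le r$ for all $x$ and $\xi$.
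- $\mathcal S_s$ consists of the instances with $\mathbb E\|H(x;\xi)\|_s^2\le L^2$ for all $x$.

In the notation of [18], condition (2.1) means $\bar L=L$ and $\sigma=LD$. Up to a constant, this is the largest noise level treated there for $\bar L=L$. We write $b(x)$ and $H(x)$ for the means.

### 2.3 Algorithm class and complexity

We use the access model of [18]. In each *round*, a randomized algorithm chooses finitely many points, and the oracle answers all of them with one fresh sample. Each point counts as one *evaluation*. Computation is not charged.

A coordinate is *revealed* once it has been nonzero in a returned gradient. An algorithm is *zero-respecting* if its queries and output use only coordinates revealed in earlier rounds. For zero-respecting upper bounds we assume that $X$ is invariant under sign changes of coordinates, so that projections do not enlarge supports. All our hard instances have this property.

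Throughout, $\varepsilon\le c_0\min\{LD,\Delta/D\}$ for a small universal $c_0$. Replacing $F(z)$ by $(L/\varepsilon^2)F(\varepsilon z/L)$, we assume in all proofs that
$$L=\varepsilon=1,\qquad D=R\ge 1/c_0,\qquad \Delta=T\ge R/c_0 .$$

## 3 Common hard-instance framework

The instance is a chain of gates, grouped into blocks. Each gate displays a vector $a$. It opens only when the algorithm presents a vector correlated with the key $Ma$, where $M$ is a hidden block of the dual curvature. A sample contains only a small piece of $M$. The last coordinate of each block must travel a long distance, so the hidden matrix can be replaced slowly enough for (2.1) to hold.

### 3.1 A chain of gates

Fix integers $1\le g\le J\le k$ with $\sqrt R/2\le k\le R$, and fix $\tau\in\{1,J\}$. Set
$$m:=\lfloor c_1T/k\rfloor,\qquad q:=\lfloor c_1k^2R^2/\tau\rfloor .$$
The gates are the pairs $\iota=(j,i)\in[m]\times[g]$, in lexicographic order. Their lengths are $\ell_{j,i}:=4$ for $i<g$, and $\ell_{j,g}:=4k$.

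Let $S$ be the activation function of [18]. It equals $0$ on $(-\infty,\frac14]$, equals $1$ on $[1,\infty)$, and equals $\sin^2(\frac{2\pi}3(t-\frac14))$ in between. It is nondecreasing and has a Lipschitz derivative. Define boxes in $\mathbb R^{mg}$ by
$$E_j:=\{u:\ u_{l,g}\ge4k\ \ (l<j),\ \ u_{j,g}\le k\},$$
$$E_{j,i}:=\{u\in E_j:\ u_{j,l}\ge4\ \ (l<i),\ \ u_{j,i}\le1,\ \ u_{j,g}\le1\}.$$
Define also
$$\psi_j(u):=1-S\big(\operatorname{dist}(u,E_j)^2/k^2\big),\qquad \chi_\iota(u):=1-S\big(\operatorname{dist}(u,E_\iota)^2\big),$$
$$\Lambda_\iota(t):=\int_0^tS(|t'|)\big(1-S(t'/(4\ell_\iota))\big)\,dt' .$$

The hidden data consist of three kinds of objects:

- a matrix $U\in\mathbb R^{n\times mg}$ with orthonormal columns $U_\iota$;
- matrices $M_j^h\in\mathbb R^{n\times J}$ with orthonormal columns, for $j\in[m]$ and $h\in[q]$;
- unit vectors $a_\iota\in\mathbb R^J$.

Stack the pieces $q^{-1/2}M_j^h$ into $M_j\in\mathbb R^{qn\times J}$, which again has orthonormal columns. The *key* of gate $\iota=(j,i)$ is the unit vector $p_\iota:=M_ja_\iota$.

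### 3.2 Objective and stochastic oracle

The primal variables are $\bar x\in\mathbb R^n$ and $\zeta=(\zeta^h)_h\in\mathbb R^{qn}$, subject to $\|\bar x\|\le\varrho:=48\Gamma k\sqrt{mg}$ and $\|\zeta\|\le1$. The dual variables are $v=(v_j)_j\in\mathbb R^{mJ}$ and $w=(w^h)_h\in\mathbb R^{qn}$, subject to $\|(v,w)\|\le3$. With $u:=U^\top\bar x$, put
$$\begin{aligned}\mathcal F:={}&-\Gamma\sum_\iota\Lambda_\iota(u_\iota)+\sum_{\iota=(j,i)}\chi_\iota(u)\Big[\langle a_\iota,v_j\rangle-S(4\langle p_\iota,\zeta\rangle)(1+\sin u_\iota)\Big]\\&+\langle\zeta,w\rangle-\tfrac12\|v\|^2-\tfrac12\|w\|^2-\tfrac12\sum_j\psi_j(u)\langle w,M_jv_j\rangle .\end{aligned}\tag{3.1}$$
The objective is $F(x,y):=\alpha\mathcal F$, where $x=\beta(\bar x,\zeta)$ and $y=\frac R3(v,w)$.

A sample consists of a uniform index $h\in[q]$ and an independent diagonal matrix $\mathsf D$. If $\tau=1$, then $\mathsf D=I_J$. If $\tau=J$, then $\mathsf D=Je_ie_i^\top$ for a uniform $i\in[J]$. Let $\widehat M_j$ have $\sqrt q\,M_j^h\mathsf D$ as its $h$th piece and zeros elsewhere. The oracle returns the gradient of the function obtained by replacing $M_j$ with $\widehat M_j$ in the last sum of (3.1).

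**Lemma 3.1 (Admissibility and stationarity barrier).** There are universal constants $\Gamma,\alpha,\beta,c_1,c_0$ such that the following hold for all hidden data.

(i) The instance satisfies the assumptions of Section 2.1 and Definition 2.2. Moreover, $mq\tau\ge cTR^2k$.

(ii) The sampled curvature has rank at most $2J/\tau$. For all $s\ge1$, it satisfies $\|H\|_s\le kJ^{1/s}/R$ if $\tau=1$, and $\|H\|_s\le kJ^{1/2}/R$ if $\tau=J$.

(iii) If $|u_{m,g}|\le1/4$, then $S_{\rm OS}(x)>4$.

The proof is given in Appendix A. The next lemma describes what a query can see.

**Lemma 3.2 (Locality).** Let $\iota=(j,i)$, and suppose that $|u_{\iota'}|<1/4$ for all $\iota'\ge\iota$. Near this point, all terms of (3.1) that belong to gates after $\iota$ or to blocks after $j$ vanish. The coordinates $u_{\iota'}$ with $\iota'\ge\iota$ enter only through
$$S(4\langle p_\iota,\zeta\rangle)(1+\sin u_\iota).$$
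This expression and its gradient vanish if $\langle p_\iota,\zeta\rangle\le1/16$. The same statements hold for every sample function.

**Proof.** Each later box requires $u_\iota\ge4$ or $u_{j,g}\ge4k$, so its cutoff vanishes nearby. The remaining boxes constrain the coordinates $\iota'\ge\iota$ only by upper bounds, and these are slack. Finally, $\Lambda_{\iota'}=0$ on $[-\frac14,\frac14]$, and $S=S'=0$ on $(-\infty,\frac14]$. ∎

## 4 The stochastic lower bounds

The *frontier* is the first gate that has not yet opened. The frontier gate $\iota$ *opens* when a query satisfies $\langle p_\iota,\zeta\rangle>1/16$.

### 4.1 Revelation for arbitrary algorithms

**Lemma 4.1 (Random frames).** Let $M\in\mathbb R^{n\times J}$ be uniform among matrices with orthonormal columns. A procedure with independent randomness adaptively requests products $Ma$, and at most $N$ products $M^\top z$. Let $\Pi$ project onto the span of the vectors $a$ requested so far. Let $\delta\in(0,1]$ and $n>J+N$. With probability at least $1-4JN/(\delta^2(n-J-N))$, every request of the second kind satisfies
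$$\|(I-\Pi)M^\top z\|\le\delta\|z\|.$$

The proof is given in Appendix B.

**Proposition 4.2.** Let $\tau=1$ and $g=\lceil J/2^{15}\rceil$, and let $n$ be a sufficiently large polynomial in $T$. For every algorithm using at most $cTR^2kJ$ evaluations, there are hidden data such that $\mathbb ES_{\rm OS}(\widehat x)>1$.

**Proof.** Draw all hidden objects independently and uniformly. Process the evaluations one at a time, and regard the output as a final evaluation. By Lemma 3.1(i), we may assume that their number $N$ is less than $mgq/2^{12}$.

*Step 1: a simulator.* Let the frontier be $\iota=(j,i)$. The simulator knows $a_{\iota'}$ for $\iota'\le\iota$. It keeps projectors $\Pi^1,\dots,\Pi^q$ on $\mathbb R^J$, which are reset to zero when a block begins. Given a query $(\bar x,\zeta,v,w)$ and a sample $h$, it acts as follows.

1. It requests $U^\top\bar x$, and it requests $(M_j^{h'})^\top\zeta^{h'}$ and $(M_j^{h'})^\top w^{h'}$ for all $h'$.
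2. It requests $M_j^hv_j$ and adds $v_j$ to the range of $\Pi^h$.
3. If the gate opens, it requests $U_\iota$ and all products $M_j^{h'}a_\iota$, and it adds $a_\iota$ to the range of every projector. If this completes block $j$, it requests all of $M_j$.

It then returns the value and the sample gradient of the local expression in Lemma 3.2. These are computable from the requested products. The simulation stops if the last gate opens.

Apply Lemma 4.1 with $\delta=1/(8\varrho)\le1/32$ to each of the $mq+1$ frames. For polynomially large $n$, its conclusion holds for all of them with probability at least $3/4$. Call this event $\mathcal E$. On $\mathcal E$, every query satisfies the hypothesis of Lemma 3.2 at the frontier. By induction, the simulated and true transcripts then coincide.

*Step 2: the cost of one gate.* Put $\eta:=q^{-1}\sum_h\|\Pi^ha_\iota\|^2$, evaluated before the current query. On $\mathcal E$, Cauchy–Schwarz gives
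$$\langle p_\iota,\zeta\rangle\le q^{-1/2}\sum_h\big(\|\Pi^ha_\iota\|+\tfrac1{32}\big)\|\zeta^h\|\le\sqrt\eta+\tfrac1{32}.$$
Opening the gate therefore requires $\eta>2^{-10}$. An evaluation that does not open it changes one projector, so it raises $\eta$ by at most $1/q$. Hence a gate that becomes the frontier with $\eta\le2^{-11}$ consumes at least $q/2^{11}$ evaluations.

*Step 3: most gates are costly.* Call a gate *lucky* if, at the moment it becomes the frontier,
$$\sum_h\operatorname{rank}\Pi^h\le2(g-1)q\quad\text{and}\quad\eta>2^{-11}.$$
At that moment of the simulation, $a_\iota$ is independent of the past. The conditional mean of $\eta$ is therefore $\sum_h\operatorname{rank}\Pi^h/(qJ)$. By Markov's inequality, a gate is lucky with probability at most $2^{12}(g-1)/J\le1/8$. So with probability at least $3/4$, at most $mg/2$ gates are lucky.

On $\mathcal E$, consider a completed block with $\lambda$ lucky gates. If the rank condition held for all its gates, Step 2 shows that the block consumed at least $(g-\lambda)q/2^{11}$ evaluations. Suppose instead that the condition failed for some gate. Then $g\ge2$. Earlier openings in the block contribute at most $(g-1)q$ to the total rank, so the block consumed more than $(g-1)q\ge gq/2$ evaluations.

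Consequently, with probability at least $1/2$, opening all gates would take at least $mgq/2^{12}>N$ evaluations, and the output has $|u_{m,g}|<1/4$. Lemma 3.1(iii) gives $\mathbb ES_{\rm OS}(\widehat x)\ge2$. Averaging over the hidden data yields one fixed instance. ∎

The proof never uses the distribution of $h$. The bound therefore holds even if the algorithm may choose and reuse samples.

### 4.2 Coordinate revelation for zero-respecting algorithms

**Proposition 4.3.** Let $g=J$ and $\tau\in\{1,J\}$. There are hidden data with $n=mJ$ for which every zero-respecting algorithm using at most $cTR^2kJ$ rounds has $\mathbb ES_{\rm OS}(\widehat x)>1$.

**Proof.** Take $U=I$, $a_{j,i}=e_i$ and $M_j^he_i=e_{(j,i)}$. Gate $\iota$ then owns the coordinates $u_\iota$ and $v_\iota$, together with $q$ pairs $(\zeta_\iota^h,w_\iota^h)$. Its key satisfies $\langle p_\iota,\zeta\rangle=q^{-1/2}\sum_h\zeta^h_\iota$.

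We claim that at the start of a round with frontier $\iota=(j,i)$, neither $u_\iota$ nor any coordinate of a later gate is revealed. Suppose this holds. Then Lemma 3.2 applies to every query of the round. The second line of (3.1) couples $\zeta$, $v$ and $w$ only within a gate, also in the sample functions. So the round reveals no coordinate of a later gate, and it reveals $u_\iota$ only if the gate opens. The claim follows by induction.

Call a round *useful* if $\mathsf D_{ii}\ne0$. This has conditional probability $1/\tau$. Until the gate opens, only a useful round can reveal a coordinate in a new pair of that gate, and only in the sampled pair $h$. Since $\|\zeta\|\le1$, opening requires $\zeta_\iota^h\neq0$ for more than $q/256$ indices $h$.

Opening all gates thus requires $mJq/256$ useful rounds. Within $N\le mJq\tau/512$ rounds, this has probability at most $1/2$ by Markov's inequality. Otherwise the output has $u_{m,g}=0$. Parts (i) and (iii) of Lemma 3.1 finish the proof. ∎

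### 4.3 Complexity lower bounds

**Theorem 4.4 (Lower bounds).** Let $\varepsilon\le c_0\min\{LD,\Delta/D\}$, $r\ge2$ and $s\in[1,\infty]$. In the worst case, finding an $\varepsilon$-stationary point requires:

(i) for arbitrary randomized algorithms, $\Omega(TR^3\min\{r,R\})$ evaluations on $\mathcal R_r$, and $\Omega(TR^{4-2/(s+1)})$ evaluations on $\mathcal S_s$;

(ii) for zero-respecting algorithms, $\Omega(TR^4)$ rounds on $\mathcal R_2$, and $\Omega(TR^{4-2/(\max\{s,2\}+1)})$ rounds on $\mathcal S_s$.

The hard instances have dimension polynomial in $T$, and their oracles return gradients of sample functions.

**Proof.** Propositions 4.2 and 4.3 both give the bound $cTR^2kJ$. Choose the parameters as follows. Lemma 3.1(ii) verifies membership in the stated class.

| Class | Algorithms | $\tau$ | $k$ | $J$ |
|---|---|---|---|---|
| $\mathcal R_r$ | All | $1$ | $\lfloor R\rfloor$ | $\min\{\lfloor r/2\rfloor,k\}$ |
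| $\mathcal S_s$ | All, and ZR for $s\ge2$ | $1$ | $\lfloor R^{s/(s+1)}\rfloor$ | $k$ |
| $\mathcal R_2$ | ZR | $J$ | $\lfloor R\rfloor$ | $k$ |
| $\mathcal S_s$, $s\le2$ | ZR | $J$ | $\lfloor R^{2/3}\rfloor$ | $k$ |

Substituting each row gives the stated bounds. ∎

## 5 Matching upper bounds

Two same-sample evaluations, at $y=0$ and at $y=Rz/\|z\|$, give the product $H(x;\xi)z$. We first reduce the minimax problem to approximating products with $H(x)$ at a few anchor points. We then do this in two ways. None of the algorithms uses function values.

### 5.1 Reduction to anchor models

Let $K$ be the power of two in $[R,2R)$, and let $k\le K$ be a power of two. Let $T'\in[16T,18T]$ be a multiple of $K$. The method produces centers $x_0=0,x_1,\dots,x_{T'}$ with $\|x_{t+1}-x_t\|\le1$. During outer step $t$, its *anchor* is $\tilde x:=x_{k\lfloor t/k\rfloor}$.

An *anchor model* answers a request $y\in Y$ with
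$$\mathcal A(y)=\nabla_yF(\tilde x,y)+e^{\rm b}+e^{\rm m},$$
where $e^{\rm m}$ has mean zero given the past. Write $\operatorname{avg}$ for the expected average over all requests. The model is *accurate* if
$$\operatorname{avg}\|e^{\rm b}\|^2\le(256R)^{-2},\qquad\operatorname{avg}\|e^{\rm m}\|^2\le k^2. \tag{5.1}$$

**Proposition 5.1.** Given an accurate anchor model, one obtains $\mathbb ES_{\rm OS}(\widehat x)\le1$ with $O(TR^2k^2)$ requests and $O(TR^2k^2)$ further evaluations. Every outer step makes the same number of requests.

**Proof.** At step $t$, consider the convex–concave function $F_t(x,y):=F(x,y)+\|x-x_t\|^2$ on $B_t\times Y$, where $B_t:=\{x\in X:\|x-x_t\|\le1\}$. Use the variable $z=(x-x_t,y/R)$, so that $\|z\|\le\sqrt2$. The operator $\mathcal V=(\nabla_xF_t,-R\nabla_yF_t)$ is $3R^2$-Lipschitz in $z$.

Estimate $\nabla_xF$ by one fresh sample, and estimate $\nabla_yF$ by
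$$G_y(x,y;\xi)-G_y(\tilde x,y;\xi)+\mathcal A(y).$$
We have $\|x-\tilde x\|\le k$. By (2.1) and (5.1), the error in $\mathcal V$ splits into two parts. The martingale part has average second moment at most $V:=5R^2k^2$. The remainder has root mean square at most $1/256$.

Run $N$ extragradient iterations from $z_1=0$:
$$z_i'=\operatorname{Proj}(z_i-\gamma g_i),\qquad z_{i+1}=\operatorname{Proj}(z_i-\gamma g_i').$$
Here $g_i=\mathcal V(z_i)+e_i$ and $g_i'=\mathcal V(z_i')+e_i'$ are the estimates. The two projection inequalities and Young's inequality give, for every feasible $z$,
$$\gamma\langle g_i',z_i'-z\rangle\le\tfrac12\|z_i-z\|^2-\tfrac12\|z_{i+1}-z\|^2+\tfrac{\gamma^2}2\|g_i'-g_i\|^2-\tfrac12\|z_i'-z_i\|^2 .$$
Let $\gamma\le1/(6R^2)$, and let $\mathrm{gap}_t$ be the duality gap of the average of the points $z_i'$. Summing over $i$ gives
$$\mathrm{gap}_t\le\frac1{\gamma N}+\frac{3\gamma}{2N}\sum_i(\|e_i\|^2+\|e_i'\|^2)+\max_z\frac1N\sum_i\langle e_i',z-z_i'\rangle .$$
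Take expectations and average over $t$. By orthogonality of martingale differences, the result is at most
$$\frac1{\gamma N}+6\gamma(V+1)+2\sqrt{V/N}+\frac1{64}.$$
This is at most $1/16$ for $\gamma=c/V$ and $N=\lceil CV\rceil$.

Let $x_{t+1}$ be the averaged primal point, and put $d_t:=\|x_t-x_t^+\|$. By strong convexity, $\Phi+\|\cdot-x_t\|^2$ decreases by at least $d_t^2/2$ from $x_t$ to $x_t^+$. Convexity along this segment then gives
$$\Phi(x_{t+1})\le\min_{x\in B_t}\{\Phi(x)+\|x-x_t\|^2\}+\mathrm{gap}_t\le\Phi(x_t)-\tfrac12\min\{d_t,d_t^2\}+\mathrm{gap}_t .$$
For a uniform index $t<T'$, telescoping yields $\mathbb E\min\{d_t,d_t^2\}\le1/4$. Since $d_t\le\frac14+\min\{d_t,d_t^2\}$, the output $\widehat x=x_t$ satisfies $\mathbb ES_{\rm OS}(\widehat x)=2\mathbb Ed_t\le1$. ∎

### 5.2 Random probes

A few Gaussian directions recover the dominant part of a sample, including directions that the iterates have not visited. A zero-respecting algorithm cannot make these queries.

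**Lemma 5.2 (Sketching and averaging).**

(i) Let $A$ be symmetric and $J\ge1$. From $O(J)$ products of $A$ with vectors drawn in advance, one can compute a symmetric matrix $A_J$ of rank $O(J)$ such that
$$\mathbb E\|A_J-A\|^2\le CJ^{-2/s}\|A\|_s^2\qquad(1\le s\le2).$$
If $\operatorname{rank}A\le J$, then $A_J=A$ almost surely.

(ii) Let $Z$ be a random symmetric matrix with $\|\mathbb EZ^2\|\le v$ and $\operatorname{tr}\mathbb EZ^2\le\bar dv$. From $n$ independent copies one can compute $\widehat Z$ with $\mathbb E\|\widehat Z-\mathbb EZ\|^2\le Cv\log^2(2+\bar d)/n$.

Both parts follow from known results; see Appendix C.

**Lemma 5.3 (Matrix means from products).** Let $0<\delta\le\lambda\le1$, and let $A$ be a random symmetric matrix with $\|\mathbb EA^2\|\le4\lambda^2$. Using products with independent copies of $A$, chosen nonadaptively, one can estimate $\mathbb EA$ with root-mean-square operator-norm error $\delta$. The number of products is:

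(i) $O(r\lambda^2\delta^{-2}\log^2(2+d))$, if $\operatorname{rank}A\le2r$;

(ii) $\lambda^{2-s}\delta^{-2}\operatorname{polylog}(2/\delta)$, if $\mathbb E\|A\|_s^2\le4$ and $1\le s\le2$.

**Proof.** For (i), recover each copy exactly and apply Lemma 5.2(ii) with $\bar d=d$.

For (ii), put $J_i:=2^i\lceil\lambda^{-s}\rceil$. Let $I$ be the first index with $J_I\ge(C/\delta)^s$, where $C$ is large enough that $\|\mathbb EA_{J_I}-\mathbb EA\|\le\delta/2$. Write $\mathbb EA_{J_I}=\sum_{i\le I}\mathbb EZ_i$, where $Z_0:=A_{J_0}$ and $Z_i:=A_{J_i}-A_{J_{i-1}}$. Both sketches in $Z_i$ use the same copy of $A$.

Lemma 5.2(i) gives $\|\mathbb EZ_i^2\|\le CJ_i^{-2/s}$. For $i=0$, this uses $Z_0^2\preceq2A^2+2(Z_0-A)^2$. The rank bound gives $\operatorname{tr}\mathbb EZ_i^2\le CJ_i$.

Estimate each $\mathbb EZ_i$ to accuracy $\delta/(2I+2)$ by Lemma 5.2(ii). One copy of $Z_i$ costs $O(J_i)$ products. Up to logarithms, level $i$ therefore costs $J_i^{1-2/s}\delta^{-2}+J_i$. This is $O(\lambda^{2-s}\delta^{-2})$, because $\lambda^{-s}\le J_i\le C\delta^{-s}$ and $s\le2$. ∎

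**Theorem 5.4 (Upper bounds with random probes).** Let $\varepsilon\le c_0\min\{LD,\Delta/D\}$. An $\varepsilon$-stationary point can be found with $\widetilde O(rTR^3)$ evaluations on $\mathcal R_r$, for $r\ge1$. It can be found with $\widetilde O(TR^{4-2/(s+1)})$ evaluations on $\mathcal S_s$, for $1\le s\le2$.

**Proof.** Apply (2.1) at $\pm y$ with $\|y\|=R$. The parallelogram identity gives
$$\mathbb E\|b(x;\xi)-b(x';\xi)\|^2\le\|x-x'\|^2,\qquad\big\|\mathbb E(H(x;\xi)-H(x';\xi))^2\big\|\le\|x-x'\|^2/R^2 .$$
By (2.1) and $\nu\le1$, the vector $b(x;\xi)$ has variance at most $R^2$, and $\|\mathbb EH(x;\xi)^2\|\le4$.

For an anchor time $t$, let $\ell$ be the largest power of two that divides $t$ and is at most $K$. We form estimates $\widehat b_t,\widehat H_t$ as follows.

- If $\ell=K$, estimate $b(x_t)$ and $H(x_t)$ directly.
- Otherwise, estimate their increments from $x_{t-\ell}$ by same-sample differences. Add these to $\widehat b_{t-\ell}$ and $\widehat H_{t-\ell}$.

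Put $\delta:=1/(512R^2(1+\log_2K))$. For the matrix, use Lemma 5.3 with $\lambda=\min\{1,\ell/R\}$ and accuracy $\delta$. For the vector, use a sample mean with accuracy $R\delta$, which takes $\widetilde O(\ell^2R^2)$ evaluations.

Each final estimate is a sum of at most $1+\log_2K$ pieces. By Minkowski's inequality, the model $\mathcal A(y):=\widehat b_t-(\widehat H_t+\nu I)y$ satisfies (5.1) with $e^{\rm m}=0$. The matrix error is controlled in operator norm, so this holds for adaptive requests.

Each scale $\ell\in[k,K]$ occurs at most $T'/\ell$ times. The vector estimates thus cost $\widetilde O(TR^3)$ in total.

On $\mathcal R_r$, take $k=1$. The matrix estimates cost $\sum_\ell(T'/\ell)\,\widetilde O(r\ell^2R^2)=\widetilde O(rTR^3)$.

On $\mathcal S_s$, let $k$ be the least power of two with $k\ge R^{s/(s+1)}$. The matrix estimates cost
$$\sum_{\ell\ge k}\frac{T'}\ell\,\widetilde O\big((\ell/R)^{2-s}R^4\big)=\widetilde O(TR^{2+s}k^{1-s})=\widetilde O(TR^2k^2).$$
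Since $k^2\ge R$, this dominates the cost of the vector estimates. Proposition 5.1 completes the proof in both cases. ∎

### 5.3 Deflation along the trajectory

Lemma 5.2(i) does not cover $s>2$. In that range we learn the curvature only on the directions that the method uses. Frequently used directions are learned with more samples.

**Lemma 5.5 (Online deflation).** Let $H(\xi)$ be symmetric with mean $H$, and suppose that $\mathbb E\|H(\xi)\|_s^2\le1$ for some $s\ge2$. Let $k=2^I$ and $\delta>0$. Consider adaptive requests $y$ with $\|y\|\le1$, whose number is a fixed multiple of $k$. They can be answered by $Hy+e^{\rm b}+e^{\rm m}$, where $e^{\rm m}$ is conditionally centered and
$$\operatorname{avg}\|e^{\rm b}\|^2\le\delta^2,\qquad\operatorname{avg}\|e^{\rm m}\|^2\le k^{-2/s}.$$
This takes one product per request and $O((I+1)^3k^{1-2/s}\delta^{-2}+k)$ further products. All products use vectors in the span of the requests made so far.

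**Proof.** *The method.* Each level $j\in\{0,\dots,I\}$ keeps a projector $\Pi_j$ and a matrix $B_j=B_j\Pi_j$, both initially zero. Given $y$, put $z_0:=y$ and $z_{j+1}:=(I_d-\Pi_j)z_j$. With a fresh sample $\xi$, answer
$$\sum_{j\le I}B_jz_j+H(\xi)z_{I+1}.$$
Writing $E_j:=B_j-H\Pi_j$, we have $e^{\rm b}=\sum_jE_jz_j$ and $e^{\rm m}=(H(\xi)-H)z_{I+1}$.

Level $j$ splits the requests into $2^j$ consecutive windows of equal length. At the end of a window, it selects one request of that window uniformly and recalls its vectors $z_j$ and $z_{j+1}$. Put $w:=\Pi_jz_j$ and $e:=z_{j+1}/\|z_{j+1}\|$, with $e:=0$ if $z_{j+1}=0$. Let $\bar H$ be the mean of $n_j$ fresh samples. The level updates
$$B_j\leftarrow B_j+(\bar Hw-B_jw)w^\top+\bar Hee^\top,\qquad\Pi_j\leftarrow\Pi_j+ee^\top .$$

*The variance.* Put $V(z):=\mathbb E\|(H(\xi)-H)z\|^2$, so that $V(z)\le\|z\|^2$. For any orthonormal family of at most $J$ vectors, the Ky Fan and Hölder inequalities give $\sum_eV(e)\le J^{1-2/s}$.

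The nonzero vectors $e$ of level $j$ are orthonormal, and $V(z_{j+1})\le V(e)$ at each selected request. Since the selection is uniform,
$$\operatorname{avg}V(z_{j+1})\le\theta_j:=2^{-2j/s}.$$
The case $j=I$ is the bound on $e^{\rm m}$. Also $\Pi_jz_j=z_j-z_{j+1}$, $V(z_0)\le1$ and $\theta_{j-1}\le2\theta_j$. Hence $\operatorname{avg}V(\Pi_jz_j)\le6\theta_j$.

*The bias.* An update replaces $E_j$ by $E_j(I_d-ww^\top)+(\bar H-H)(ww^\top+ee^\top)$. We have $w\perp e$, $\|w\|\le1$ and $E_jw=E_jz_j$. So the conditional expected change of $\|E_j\|_F^2$ is at most
$$-\|E_jz_j\|^2+\big(V(w)+V(e)\big)/n_j .$$
Sum this over the $2^j$ windows. Since $E_j$ starts at zero, we obtain $\operatorname{avg}\|E_jz_j\|^2\le7\theta_j/n_j$.

Choose $n_j:=\lceil7(I+1)^2\theta_j/\delta^2\rceil$. Minkowski's inequality gives the bound on $e^{\rm b}$. The updates use $\sum_j2^{j+1}n_j$ products, which is within the stated bound. ∎

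**Theorem 5.6 (Zero-respecting upper bounds).** Let $\varepsilon\le c_0\min\{LD,\Delta/D\}$. An $\varepsilon$-stationary point can be found with $O(TR^4)$ evaluations for every oracle of Definition 2.2. On $\mathcal S_s$, it can be found with $\widetilde O(TR^{4-2/(\max\{s,2\}+1)})$ evaluations. Both algorithms are zero-respecting when $X$ is invariant under sign changes.

**Proof.** For the first bound, take $k=K$ and $\mathcal A(y):=G_y(\tilde x,y;\xi)$ with a fresh sample.

For the second bound we may assume $s\ge2$, since $\mathcal S_s\subseteq\mathcal S_2$ for $s\le2$. Let $k$ be the least power of two with $k\ge R^{s/(s+1)}$. At each anchor, estimate $b(\tilde x)$ to accuracy $1/(512R)$ from $O(R^4)$ samples. Apply Lemma 5.5 to the requests $y/R$, with $\delta=1/(512R^2)$. Since $R^2k^{-2/s}\le k^2$, the resulting model satisfies (5.1).

The $T'/k$ anchors cost $\widetilde O(TR^4k^{-2/s})=\widetilde O(TR^2k^2)$ evaluations in total. Proposition 5.1 now gives the bound. All queries are formed from earlier responses by linear combinations and support-preserving projections, so the algorithms are zero-respecting. ∎

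## 6 Conclusion

For dual-quadratic NC–C problems, the optimal accuracy exponent moves continuously from $5$ to $6$ as the bound on the sampled curvature weakens from the nuclear norm to the operator norm. The zero-respecting model predicts this exponent correctly for $s\ge2$. For $s<2$, and for bounded rank, it overstates the complexity by a power of $\varepsilon$, because it excludes the random probes that read a whole sample at once.

Some points remain open. We have not determined the logarithmic factors, including the factor $\log^2(2+d)$ in the rank bound. Our lower bounds use a bounded primal domain and indefinite samples of rank at least two. We have also fixed the noise at the level (2.1), rather than tracking the variance and the mean-square smoothness constant separately.

## Appendix A. Proof of Lemma 3.1

**Smoothness and concavity.** The squared distance to a convex set has a $2$-Lipschitz gradient, whose norm is twice the distance. So $\|\nabla\chi_\iota\|$ and $\operatorname{Lip}(\nabla\chi_\iota)$ are at most $C$. Likewise $\|\nabla\psi_j\|\le C/k$ and $\operatorname{Lip}(\nabla\psi_j)\le C/k^2$.

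Distinct boxes $E_\iota$ are at distance at least $3$, and distinct boxes $E_j$ are at distance at least $3k$. Near any point, therefore, at most one $\chi_\iota$ and one $\psi_j$ are nonzero. The first sum in (3.1) is separable, and the derivatives $\Lambda_\iota'\in[0,1]$ are uniformly Lipschitz. Uniform local Lipschitz bounds are global on a convex domain.

It follows that the terms after the first sum have $u$-gradient of norm at most a universal $C_0$. Set $\Gamma:=C_0+1$. Then $\mathcal F$ is $C_*$-smooth for a universal $C_*\ge1$. Set $\beta:=40C_*$ and $\alpha:=20\beta$. For $R\ge3\beta$, the objective $F$ is $\frac12$-smooth, and $\nu=9\alpha/R^2\le1$.

The dual Hessian of $\mathcal F$ is at most $-\frac12I$, and the linear dual coefficient has norm at most $\sqrt2$. The unconstrained dual maximizer thus has norm at most $2\sqrt2<3$. By Danskin's theorem, $\varphi:=\max_{v,w}\mathcal F$ is differentiable, and its gradient is the primal gradient of $\mathcal F$ at the maximizer.

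**Initial gap.** We have $\Lambda_\iota(0)=0$, $\Lambda_\iota\le4\ell_\iota$ and $\sum_\iota\ell_\iota\le8mk$. The other terms of $\mathcal F$ are bounded. So the gap of $\Phi$ is at most $Cmk$, which is at most $T$ for small $c_1$. If $c_0$ is small relative to $c_1$, the floors defining $m$ and $q$ lose at most a factor two each. This gives $mq\tau\ge cTR^2k$.

**The oracle.** Since $\mathbb E\mathsf D=I$ and $\mathbb E\mathsf D^2=\tau I$, we have $\mathbb E\widehat M_j=M_j$ and
$$\mathbb E\|\widehat M_jv_j\|^2=q\tau\|v_j\|^2,\qquad\mathbb E\|\widehat M_j^\top w\|^2\le\tau\|w\|^2,\qquad\mathbb E\langle w,\widehat M_jv_j\rangle^2\le\tau\|w\|^2\|v_j\|^2 .$$
Locally, the random part of a sample is $-\frac\alpha2\psi_j(u)\langle w,\widehat M_jv_j\rangle$. We differentiate it in $(x,y)$ and measure sizes in $L^2$ of the sample.

- Its primal gradient has size and Lipschitz constant at most $C\sqrt\tau/k\le C/\sqrt k$, by the third bound.
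- Its dual gradient has size at most $C\sqrt{q\tau}/R\le C\sqrt{c_1}\,R$.
- Its dual gradient has Lipschitz constant at most $C\sqrt{q\tau}\big(\frac1{kR}+\frac1{R^2}\big)\le C\sqrt{c_1}$.

Centering does not increase these quantities. For small $c_1$ and $c_0$, the noise therefore has size at most $R$ and Lipschitz constant at most $1/2$. This proves (i).

The sampled curvature is $9\alpha\psi_j/(2R^2)$ times the symmetric matrix with off-diagonal blocks $\widehat M_j$ and $\widehat M_j^\top$. It has at most $2J/\tau$ nonzero singular values, each at most $9\alpha\tau\sqrt q/(2R^2)$. Part (ii) follows once $9\alpha\sqrt{c_1}\le1$.

**The barrier.** We first show the following claim. If $u_{m,g}<1$, then $\nabla\varphi$ plus any normal vector of the primal domain has norm at least $1/4$.

Suppose not. Then there are $\lambda,\lambda'\ge0$ with
$$\|\nabla_{\bar x}\varphi+\lambda\bar x\|<\tfrac14,\qquad\|\nabla_\zeta\varphi+\lambda'\zeta\|<\tfrac14,$$
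and each multiplier vanishes unless its constraint is active. Since $\|\nabla_{\bar x}\varphi\|\le2\Gamma\sqrt{mg}$, we have $\lambda\le3\Gamma\sqrt{mg}/\varrho=1/(16k)$. Taking the inner product with $U_\iota$ gives
$$\partial_{u_\iota}\varphi>-\tfrac12\qquad\text{whenever }u_\iota\le4k. \tag{A.1}$$
If $u_\iota\le-1$ or $1\le u_\iota\le\ell_\iota$, then $\Lambda_\iota'(u_\iota)=1$. This gives $\partial_{u_\iota}\varphi\le-1$, contradicting (A.1). So every coordinate lies in $(-1,1)$ or exceeds its length.

Let $j$ be the first block with $|u_{j,g}|<1$. Let $\iota=(j,i)$ be the first gate of this block with $|u_\iota|<1$. Then $u\in E_\iota\subseteq E_j$, so $\chi_\iota=\psi_j=1$ nearby. Maximizing over $w$ and then over $v$ gives, locally,
$$\varphi=-\Gamma\sum_{\iota'}\Lambda_{\iota'}(u_{\iota'})-S(4\langle p_\iota,\zeta\rangle)(1+\sin u_\iota)+Q(\zeta),$$
$$Q(\zeta):=\tfrac12\|\zeta\|^2+\tfrac23\big\|a_\iota-\tfrac12M_j^\top\zeta\big\|^2 .$$
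The function $Q$ is $1$-strongly convex, and its minimizer is $p_\iota/2$.

If $\langle p_\iota,\zeta\rangle\ge1/4$, then $\partial_{u_\iota}\varphi\le-\cos1<-1/2$, contradicting (A.1). Otherwise, $e:=\zeta-p_\iota/2$ satisfies $\langle p_\iota,e\rangle<-1/4$. The term containing $S$ then has nonnegative derivative along $e$, and $\lambda'\langle\zeta,e\rangle\ge0$. Hence
$$\langle\nabla_\zeta\varphi+\lambda'\zeta,e\rangle\ge\langle\nabla Q(\zeta),e\rangle\ge\|e\|^2>\|e\|/4,$$
which is again a contradiction. The claim follows.

Now let $|u_{m,g}|\le1/4$, and suppose that $S_{\rm OS}(x)\le4$. Then $\|x^+-x\|\le2$, so the last gate coordinate of $x^+$ is at most $\frac14+\frac2\beta<1$. The vector $2(x-x^+)$ equals $\nabla\Phi(x^+)$ plus a normal vector. The claim gives $S_{\rm OS}(x)\ge\alpha/(4\beta)=5$, a contradiction. This proves (iii). ∎

## Appendix B. Proof of Lemma 4.1

Let $\mathcal Z$ be the span of the returned vectors $Ma$ and the earlier vectors $z$. Given the transcript, the law of $M$ is invariant under left multiplication by orthogonal maps that fix $\mathcal Z$ pointwise. This follows by induction. The answer $M^\top z$ is invariant under the maps that also fix $z$. Conditioning on $Ma$ preserves invariance under the maps that also fix $Ma$.

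For a new request $z$, let $e$ be its normalized component in $\mathcal Z^\perp$, if that component is nonzero. The conditional mean of $\|M^\top e\|^2$ is the same for all unit vectors in $\mathcal Z^\perp$. Since $\|M\|_F^2=J$, it is at most $J/(n-J-N)$.

Collect these orthonormal vectors as the columns of $E$. By Markov's inequality, $\|M^\top E\|_F\le\delta/2$ with the stated probability. Every request can be written as $z=Ma+E\theta$ with $a=\Pi a$. On the event above,
$$\|z\|^2\ge\|a\|^2+\|\theta\|^2-\|a\|\|\theta\|\ge\tfrac34\|\theta\|^2 .$$
Therefore $\|(I-\Pi)M^\top z\|\le\|M^\top E\theta\|\le\delta\|z\|$. ∎

## Appendix C. Proof of Lemma 5.2

**(i)** If $d\le J$, read $A$ column by column. Otherwise we use the sketch of [3, 20]. Put $n_1:=2J+4$ and $n_2:=2n_1+4$. Draw independent standard Gaussian matrices $\Omega\in\mathbb R^{d\times n_1}$ and $\Psi\in\mathbb R^{n_2\times d}$. Let the columns of $Q$ form an orthonormal basis of the range of $A\Omega$. Let $A_J$ be the symmetric part of $Q(\Psi Q)^\dagger\Psi A$.

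We use the following Gaussian estimates [7, Section 10 and Appendix A]. Let $W\in\mathbb R^{n\times l}$ and $W'$ be independent standard Gaussian matrices with $n\ge2l+4$ rows, and let $B$ be fixed. Then
$$\mathbb E\|W^\dagger\|_F^2=\frac{l}{n-l-1},\qquad\mathbb E\|W^\dagger\|^2\le\frac Cn,\qquad\mathbb E\|W'B\|^2\le C(n\|B\|^2+\|B\|_F^2).$$
These go back to [12, 13, 14]. By independence, they imply
$$\mathbb E\|W^\dagger W'B\|^2\le C\big(\|B\|^2+\|B\|_F^2/n\big),\qquad\mathbb E\|W^\dagger W'B\|_F^2\le\|B\|_F^2 . \tag{C.1}$$

Put $E:=(I-QQ^\top)A$. Let $\Sigma_2$ be the diagonal matrix of the singular values of $A$ after the $J$th. Let $\Omega_1$ and $\Omega_2$ be the components of $\Omega$ along the first $J$ and the remaining right singular vectors. Theorem 9.1 of [7] states that, when $\Omega_1$ has full row rank,
$$\|E\|^2\le\|\Sigma_2\|^2+\|\Sigma_2\Omega_2\Omega_1^\dagger\|^2,$$
in both the operator norm and the Frobenius norm. Moreover,
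$$Q(\Psi Q)^\dagger\Psi A-A=Q(\Psi Q)^\dagger\Psi E-E .$$
Given $\Omega$, the matrices $\Psi Q$ and $\Psi E$ are independent, because $Q^\top E=0$. Applying (C.1) first to $\Psi$ and then to $\Omega$ gives
$$\mathbb E\|A_J-A\|^2\le C\big(\|\Sigma_2\|^2+\|\Sigma_2\|_F^2/J\big).$$
The right side is zero if $\operatorname{rank}A\le J$. In general, $\|\Sigma_2\|\le J^{-1/s}\|A\|_s$ and $\|\Sigma_2\|_F^2\le\|\Sigma_2\|^{2-s}\|A\|_s^s$. This proves (i).

**(ii)** Following the truncation idea of [11, 15], clip the eigenvalues of each copy to $[-\sqrt{nv},\sqrt{nv}]$ and average the results. The clipped matrix $Z'$ satisfies $\pm(Z-Z')\preceq Z^2/\sqrt{nv}$. So the bias has norm at most $\sqrt{v/n}$.

We use the intrinsic-dimension Bernstein inequality [19, Theorem 7.7.1], which builds on [16, 17]. Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le B$ and $\sum_i\mathbb EX_i^2\preceq V$. Then, for $t\ge\|V\|^{1/2}+B/3$,
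$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+Bt/3}\Big).$$
Apply it to the centered clipped copies, with $B=2\sqrt{nv}$. Obtain $V$ from $n\mathbb EZ^2$ by raising one largest eigenvalue to $nv$. For $t=\theta\sqrt{nv}$ with $\theta\ge2$, the probability is at most $8(1+\bar d)e^{-3\theta/7}$. Integrating this tail proves (ii). ∎
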